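# Minimal Change in Abstract Argumentation Frameworks: The Cost of a Unique Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayrol, Dupin de Saint-Cyr and Lagasquie-Schiex asked how to make the minimal change that gives an argumentation framework a unique non-empty extension. We study this question when each added attack, removed attack or removed argument costs one unit. For a framework with $n$ arguments, cost $n$ always suffices. Under the preferred and the stable semantics, we prove that it is $\Sigma_2^p$-hard to separate two cases: one new argument with at most $n^{\varepsilon}$ attacks suffices, or every successful change costs more than $n^{1-\varepsilon}$. So, unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle has a much better guarantee than the trivial solution. Under the preferred semantics, such an algorithm achieves the ratio $O(n/\log n)$. This is optimal up to the exponent of the logarithm, unless $\Sigma_2^p$ can be decided in subexponential time with an NP oracle. The main construction is a framework whose admissible sets carry out a fault-tolerant verification of a quantified formula.

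## 1. Introduction

An abstract argumentation framework (Dung, 1995) describes a debate by its arguments and the attacks between them. Its outcome is a set of extensions, each representing a defensible position. A conclusion is easiest to draw when there is exactly one extension and it is not empty.

Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2010) classified changes to a framework by their effect on this outcome, and called a change *decisive* when it creates that situation. They characterized the decisive additions of an argument under the grounded semantics. Under the preferred semantics, they gave a sufficient condition, for frameworks without even-length cycles, and a separate necessary condition. Their paper ends by asking how to find a *minimal* decisive change, measured by the attacks and arguments that are added or removed.

In this paper, we determine how well that question can be answered. Recognizing a unique preferred extension is already coNP-complete (Dvořák, 2017), and argumentation software commonly relies on SAT solvers. We therefore consider polynomial-time algorithms that may call an NP oracle, and we only ask them for an approximately minimal change.

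There is a trivial solution, which is to add an argument attacking all $n$ existing ones. Our main result is that, under the preferred and the stable semantics, improving its ratio $n$ to $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, and so as hard as finding the optimum. The hardness holds for each of the four change operations of Cayrol et al. and for every combination of them. Under the preferred semantics, with all operations allowed and under a subexponential-time hardness assumption, the best ratio is $n/(\log n)^{\Theta(1)}$.

Section 2 gives the background. Section 3 defines the cost of a change and bounds it. Section 4 presents the lower bounds, and Section 5 compares them with earlier work. Appendix A contains the proofs.

## 2. Basic Concepts

**Definition 1 (Framework, semantics)** *An argumentation framework $\mathcal G=\langle\mathbf A,\mathbf R\rangle$ consists of a finite non-empty set of arguments and an attack relation on it. Let $\mathcal E\subseteq\mathbf A$.*

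- *$\mathcal E$ is* conflict-free *iff there is no attack between members of $\mathcal E$. It* defends *$X$ iff each attacker of $X$ is attacked by a member of $\mathcal E$.*
- *$\mathcal E$ is* admissible *iff it is conflict-free and defends its members. The* preferred extensions *are the maximal admissible sets.*
- *$\mathcal E$ is a* stable extension *iff it is conflict-free and attacks every argument outside it.*
- *The* grounded extension *is the least set containing all the arguments it defends.*

We write $n=|\mathbf A|$, and logarithms are in base 2. An *oracle algorithm* is a deterministic polynomial-time algorithm with an NP oracle.

**Definition 2 (Instance, solution)** *An* instance of size $m$ *is a 3-CNF formula $\varphi(x,y)$ with $m$ variables $x$, at most $m$ variables $y$ and at most $m$ clauses. A* solution *is an $x\in\{0,1\}^m$ such that no $y$ satisfies $\varphi(x,y)$.*

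Deciding whether an instance has a solution is $\Sigma_2^p$-complete (Stockmeyer, 1976). By adding unused variables, we always assume that $m$ is larger than a suitable constant.

We use one other external result, the explicit dispersers with logarithmic seed length and logarithmic entropy loss.

**Proposition 1** *(Ta-Shma, Umans, & Zuckerman, 2007) There is a constant $a$ such that, for all integers $\nu\ge2$ and $1\le k\le\nu$, there are $\Delta\le\nu^a$, $M\ge 2^k/\nu^a$ and a function*
$$E:\{0,1\}^\nu\times\{1,\dots,\Delta\}\to\{0,\dots,M-1\},$$
*all computable in time polynomial in $\nu$, with the following property. For every set $P$ of at least $2^k$ strings, $E$ takes at least $M/2$ values on $P\times\{1,\dots,\Delta\}$.*

## 3. Minimal Decisive Change

### 3.1 Definition

We attach costs to the four operations of Cayrol et al. (2010).

**Definition 3 (Change, cost)** *A* change *is a sequence of the following operations, and its* cost *is the sum of their costs:*

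- *adding an attack between existing, possibly equal, arguments (cost 1);*
- *removing an attack (cost 1);*
- *removing an argument together with its attacks (cost 1);*
- *adding a new argument $Z$ with a non-empty set $\mathcal I_z$ of attacks between $Z$ and existing arguments (cost $|\mathcal I_z|$).*

The attacks of a new argument must be counted, since otherwise cost 1 would always suffice.

**Definition 4 (Decisive, destructive)** *Under a semantics $\sigma$, a framework is* settled *iff it has exactly one extension and this extension is non-empty. A change is* decisive *iff it turns an unsettled framework into a settled one. The least cost of a change leading from $\mathcal G$ to a settled framework is denoted by $d_\sigma(\mathcal G)$.*

*A change is* destructive *iff there is a non-empty extension before it and none after it.*

We write $d_{\rm gr}$, $d_{\rm pr}$ and $d_{\rm st}$ for the three semantics. An algorithm has *ratio* $\rho(n)$ if, for all large $n$, it returns a change of cost at most $\rho(n)\,d_\sigma(\mathcal G)$ leading to a settled framework.

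### 3.2 Bounds on the Cost

**Proposition 2** *Every framework satisfies $d_{\rm gr}\le1$, $d_{\rm pr}\le n$ and $d_{\rm st}\le n$.*

The first inequality is due to Cayrol et al. Their Proposition 16 also gives $d_{\rm pr}\le 1$ when there is no even-length cycle. In general, $d_{\rm pr}$ is governed by the following sets.

**Definition 5 (Dilemma)** *A* dilemma *is a union of two admissible sets which is not conflict-free. The least size of a set of arguments meeting every dilemma of $\mathcal G$ is denoted by $h(\mathcal G)$.*

A conflict-free union of admissible sets is admissible. So a framework has several preferred extensions iff it has a dilemma.

**Proposition 3**

- *Every framework satisfies $h\le d_{\rm pr}\le h+2$.*
- *If $\mathbf R$ is symmetric and irreflexive, then $d_{\rm pr}$ is the size of a minimum vertex cover of the attack graph. In particular, it can equal $n-1$.*

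The first item leads to a small improvement on the trivial solution.

**Proposition 4** *Under the preferred semantics, there is an oracle algorithm with ratio $O(n/\log n)$.*

## 4. Lower Bounds under Stable or Preferred Semantics

Throughout this section, $\varphi$ is an instance of size $m$, and $L=2^k$ for an integer $1\le k\le m$.

**Definition 6 (Gap framework)** *Under a semantics $\sigma$, a* $(b,L)$-gap framework for $\varphi$ *is a framework without self-attacks, with at least two extensions, and with the following properties.*

- *If $\varphi$ has a solution, there is a decisive change of cost at most $b$ of each of four kinds: adding a single unattacked argument, only removing arguments, only adding attacks, and only removing attacks.*
- *If $\varphi$ has no solution, no change of cost at most $L$ is decisive.*

We want $b$ to be polynomial in $m$ whatever the value of $L$, and the size of the framework to be only linear in $L$.

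### 4.1 Decisive Change under the Stable Semantics

Under the stable semantics, it is enough to replicate a variant of the usual translation of formulas (Dimopoulos & Torres, 1996). Let $\varphi'$ be obtained by adding a new literal $\neg x_0$ to each clause of $\varphi$.

**Definition 7 (The framework $\mathcal G_{\rm st}$)** *There is an isolated argument $U$ and, for $0\le i\le m$, an argument $K_i$ attacking an argument $V_i$. There are also $2L+1$ disjoint blocks. Each block has one argument for each literal over $x_0,\dots,x_m,y$, one for each clause of $\varphi'$, and two arguments $B,B'$. For each block:*

- *$V_i$ attacks $\neg x_i$, and $\neg x_i$ attacks $x_i$;*
- *opposite $y$-literals attack each other, and so do $B$ and $B'$;*
- *each clause is attacked by its literals and attacks $B'$;*
- *$B$ attacks all the $y$-literals and all the clauses.*

**Proposition 5** *Under the stable semantics, $\mathcal G_{\rm st}$ is an $(m+1,L)$-gap framework for $\varphi$. It has at least $L$ arguments, and $O(mL)$ arguments and attacks in total.*

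This construction fails under the preferred semantics.

**Example 1** *Suppose that $\varphi$ becomes unsatisfiable when its $x$-literals are erased, and add a self-attack to each $K_i$. Then no admissible set contains a $K_i$, a $V_i$ or an $x$-literal. So no $B'$ can be defended, and hence no $y$-literal or clause either. The unique preferred extension consists of $U$ and the copies of $B$. This change costs $m+1$, whether or not $\varphi$ has a solution.*

### 4.2 Decisive Change under the Preferred Semantics

If a few arguments carry the choice of $x$, a cheap change can make all of them undecided. The choice must therefore be spread over many arguments. The part of the framework which reads them can itself be changed, and we cannot afford to copy it $L$ times. Nevertheless, a gap of the same kind can be obtained.

**Proposition 6 (Main construction)** *There is a constant $c$ such that, in time polynomial in $m$ and $L$, one can build a framework $\mathcal G_{\rm pr}$ with the following properties under the preferred semantics.*

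1. *It has at least $L$ arguments, and at most $m^cL$ arguments and attacks in total.*
2. *It is an $(m^c,L)$-gap framework for $\varphi$.*
3. *If $\varphi$ has a solution, some addition of a single argument is destructive and costs at most $m^c$. Otherwise, no change of cost at most $L$ is destructive.*

In outline, a change selects $x$ by disabling the "keys" of all the prefixes of $x$. A dilemma is a certificate that no solution has been selected. The certificate explores the tree of prefixes, and closes each branch with either an intact key or an assignment $y$. A change of cost $L$ can select only a few prefixes, so there is a small certificate when $\varphi$ has no solution. This certificate can moreover be laid out so as to avoid everything the change has touched.

We first assign the keys. A *word* is a binary string $p$ of length at most $m$, coded by the $m+1$ bits $p10^{m-|p|}$. The empty word is denoted by $\lambda$.

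**Proposition 7** *There is a number $W=2^w$ with $64mL\le W\le m^{O(1)}L$ and $w+1\le 2m$, and for each word $p$ a non-empty set $\Gamma(p)\subseteq\{0,1\}^w$, such that:*

- *$w$ and $\Gamma(p)$ can be computed in time $m^{O(1)}$, so that $|\Gamma(p)|\le m^{O(1)}$;*
- *for any $L$ distinct words, the union of their sets $\Gamma(p)$ has more than $W/4$ elements.*

The elements of $\{0,1\}^w$ are called *positions*. Certificates are laid out on the following network.

**Definition 8 (Cell, state, run)** *A* cell *is a triple $(t,u,j)$, with a time $0\le t\le 2wm$, a position $u$ and an index $1\le j\le 2m$. Its* successors *are the cells at time $t+1$ whose position differs from $u$ in at most one bit.*

*A* state *of this cell consists of a word $p$, which the cell is said to* hold, *and an action. We require $p=\lambda$ if $t=0$. The possible actions are:*

- lookup, *allowed if $u\in\Gamma(p)$;*
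- refutation, *allowed if $|p|=m$, which specifies a $y$ satisfying $\varphi(p,y)$;*
- pass, *which asks one successor to hold $p$;*
- split, *allowed if $|p|<m$, which asks one successor to hold $p0$ and another to hold $p1$.*

*A* run *is a set of cells, each with a state, which contains a cell at time 0 and meets all its requests: each cell asked to hold a word belongs to the run and holds that word.*

**Proposition 8**

1. *If $x$ is a solution, let $S_x$ be the union of the sets $\Gamma(p)$ over the $m+1$ prefixes $p$ of $x$. Then every run has a lookup at a position in $S_x$.*
2. *If there is no solution, then for every set $F$ of at most $L$ positions, some run has no cell at a position in $F$.*

It remains to express runs by admissible sets. A state of a cell $\gamma$ is described by Boolean variables private to $\gamma$:

- the code $p^\gamma$ of its word, and bits giving the action and $y$;
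- a variable $\mathit{look}_\gamma$, true iff the action is a lookup;
- for each successor $\delta$, a variable $\mathit{call}_{\gamma\delta}$, true iff $\delta$ is asked to hold a word, and bits $q^{\gamma\delta}$ giving the code of that word in this case.

There are at most $2m(w+1)$ successors, and $\Gamma$ is computable in time $m^{O(1)}$. So a circuit of size $m^{O(1)}$ tests whether these variables describe a state. With one more variable per gate, we get a CNF formula $\psi_\gamma$ of size $m^{O(1)}$ whose models restrict exactly to the descriptions of states. We also give $\gamma$ a *spare* variable, which does not occur in $\psi_\gamma$.

**Definition 9 (The framework $\mathcal G_{\rm pr}$)** *The* atoms *are a key $K_u$ for each position $u$, an atom $A_\gamma$ for each cell $\gamma$, and both literals of each variable of each cell. Atoms* require *sets of atoms as follows.*

1. *$A_\gamma$ requires $\{z,\neg z\}$ for each variable $z$ of $\gamma$, and it requires each clause of $\psi_\gamma$.*
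2. *The positive literal $\mathit{look}_\gamma$ requires $\{K_u\}$, where $u$ is the position of $\gamma$.*
3. *The positive literal $\mathit{call}_{\gamma\delta}$ requires $\{A_\delta\}$ and, for each bit $i$, both $\{\neg q^{\gamma\delta}_i,p^\delta_i\}$ and $\{q^{\gamma\delta}_i,\neg p^\delta_i\}$.*
4. *Every atom requires $\{A_\gamma:\gamma\text{ is at time }0\}$.*

*The arguments of $\mathcal G_{\rm pr}$ are the atoms, one* guard *$D_C$ for each distinct required set $C$, three arguments $O_1,O_2,O_3$, and an isolated argument $U$. The attacks are the following.*

- *Opposite literals attack each other.*
- *$O_1$ attacks $O_2$, $O_2$ attacks $O_3$, and $O_3$ attacks $O_1$.*
- *$D_C$ attacks the atoms which require $C$. It is attacked by $O_1$ and by the members of $C$.*

Each atom has a position: that of $K_u$ is $u$, and the other atoms have the position of their cell.

### 4.3 Synthesis of the Results

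**Corollary 1** *Let $\sigma$ be the preferred or the stable semantics, and fix $0<\varepsilon<1/2$. It is $\Sigma_2^p$-hard to distinguish between the following cases, even for unsettled frameworks without self-attacks:*

- *some addition of one unattacked argument with at most $n^\varepsilon$ attacks is decisive;*
- *every decisive change costs more than $n^{1-\varepsilon}$.*

*The same holds with any other kind of change from Definition 6 in the first case. Under the preferred semantics, it also holds for destructive changes, where the added argument may be attacked. Finally, deciding whether $d_\sigma(\mathcal G)\le b$, given $\mathcal G$ and $b$, is $\Sigma_2^p$-complete.*

So, unless $\Sigma_2^p=\mathrm P^{\rm NP}$, no oracle algorithm has ratio $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The corollary also limits the search for necessary and sufficient conditions. Under the same assumption, no condition testable by an oracle algorithm is both necessary for the existence of a decisive addition with at most $n^\varepsilon$ attacks, and sufficient for the existence of one with at most $n^{1-\varepsilon}$ attacks.

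Larger values of $L$ give a finer bound. Let (H) be the following hypothesis: for some $\eta>0$, some problem in $\Sigma_2^p$ cannot be decided with an NP oracle in time $2^{O(N^\eta)}$, where $N$ is the input length.

**Corollary 2** *Assume (H). Under the preferred and under the stable semantics, there is a constant $\beta$ such that no oracle algorithm has ratio $n/(\log n)^\beta$.*

| Semantics | Deciding $d_\sigma\le b$ | Ratio achieved by an oracle algorithm | Ratio excluded under (H) |
|---|---|---|---|
| Grounded | polynomial (Prop. 2) | 1 (Prop. 2) | none |
| Stable | $\Sigma_2^p$-complete (Cor. 1) | $n$ (Prop. 2) | $n/(\log n)^\beta$ (Cor. 2) |
| Preferred | $\Sigma_2^p$-complete (Cor. 1) | $O(n/\log n)$ (Prop. 4) | $n/(\log n)^\beta$ (Cor. 2) |

Table 1: Minimal decisive change, with all four operations allowed

## 5. Discussion and Future Works

Minimal change has mostly been studied through *enforcement*, where the arguments to be accepted are prescribed (Baumann & Brewka, 2010; Baumann, 2012). The closest complexity results are those of Wallner, Niskanen, and Järvisalo (2017) and Niskanen, Wallner, and Järvisalo (2016). They prove $\Sigma_2^p$-completeness for some forms of extension and status enforcement, and give algorithms based on SAT and MaxSAT solvers. Baumann and Ulbricht (2019) repair frameworks in which nothing is accepted. A decisive change prescribes no argument and asks for uniqueness instead. Moreover, the cited complexity results concern exact solutions. We know of no earlier second-level inapproximability result for change in abstract argumentation.

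Two lines of work outside argumentation are close to ours.

- Umans (1999) introduced dispersers as a tool for proving that $\Sigma_2^p$ minimization problems are hard to approximate, and Ta-Shma et al. (2007) obtained ratios $n^{1-\varepsilon}$ for several of these problems. Encoding a choice by its neighbours in a disperser is Umans's idea. In those problems, the circuit or formula which evaluates a candidate is fixed. Here, every part of the evaluating mechanism can be changed at unit cost.
- Grüne and Wulf (2025) prove that many unit-cost blocking problems are $\Sigma_2^p$-complete. They protect parts of an instance with gadgets larger than the budget. Protecting a mechanism of size at least $L$ against a budget $L$ in this way takes size at least $L^2$, so the resulting gap is at most $\sqrt n$. Proposition 8 avoids this loss.

Some other ingredients are also borrowed. Routing through a random intermediate position is due to Valiant (1982). Discarding the positions with too many faulty paths follows Dwork, Peleg, Pippenger, and Upfal (1988). Guards are a version of the defense arguments of Dunne, Dvořák, Linsbichler, and Woltran (2015). Proposition 4 uses the partitioning technique of Halldórsson (2000).

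Three questions remain open.

1. What is the optimal exponent of the logarithm under the preferred semantics?
2. Is there an oracle algorithm with ratio $O(n/\log n)$ under the stable semantics?
3. Our constructions contain odd-length cycles, and the input is only the attack graph. How well can $d_{\rm pr}$ be approximated without odd-length cycles, or when the list of extensions is supplied?

## Appendix A. Proofs

We say that an operation *marks* arguments as follows. Adding an attack marks its target. Removing an attack marks its source. Removing an argument marks that argument. Adding $Z$ marks the arguments that $Z$ attacks. So a change of cost $b$ marks at most $b$ arguments.

**Lemma 1** *A dilemma containing no argument marked by a change is still a dilemma after the change.*

**Proof of Lemma 1:** Consider one operation, and an admissible set $\mathcal E$ with no marked member. No member of $\mathcal E$ is removed or receives a new attacker. Every attack from $\mathcal E$ to a remaining argument is kept. So $\mathcal E$ remains admissible. An attack between two unmarked arguments is kept as well. The lemma follows by induction on the number of operations. □

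### Proofs Related to Section 3.2 (Bounds on the Cost)

**Proof of Proposition 2:** The grounded extension is non-empty iff some argument is unattacked. So it suffices to add an unattacked $Z$ with one attack. If an unattacked $Z$ attacks every argument, then $\{Z\}$ is the only preferred extension and the only stable extension. □

**Proof of Proposition 3:**

- By Lemma 1, the arguments marked by a change leading to a settled framework meet every dilemma. So $h\le d_{\rm pr}$.

  Conversely, let $H$ meet every dilemma, and make its members self-attacking. The admissible sets are now the former ones which avoid $H$, so no dilemma remains. Add $Z_1$, attacked by one existing argument, and then $Z_2$, attacking $Z_1$. This creates no dilemma, and $\{Z_2\}$ is admissible. The framework is settled, at cost at most $|H|+2$.

- Every singleton is admissible, so every edge is a dilemma. Hence $h$ is at least the size of a minimum vertex cover $H$. If $H$ is empty, the framework is settled. Otherwise, add an unattacked $Z$ attacking $H$. Then $\{Z\}\cup(\mathbf A\setminus H)$ is admissible and contains every admissible set. □

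**Proof of Proposition 4:** The existence of a dilemma and the existence of a non-empty admissible set are NP questions. So we can test whether $\mathcal G$ is settled, and return the empty change if it is.

Otherwise $d_{\rm pr}\ge1$. Partition $\mathbf A$ into $r=\lceil\log n\rceil$ parts of size at most $\lceil n/r\rceil$. For each of the at most $2n$ unions of parts, ask the oracle whether some dilemma avoids it. Let $H$ be a smallest union meeting every dilemma. An optimal set meets at most $h$ parts, so $|H|\le h\lceil n/r\rceil$. The previous proof turns $H$ into a change of cost at most $|H|+2\le(\lceil n/r\rceil+2)\,d_{\rm pr}$. □

### Proofs Related to Section 4.1 (Under the Stable Semantics)

**Proof of Proposition 5:** The size bounds and the absence of self-attacks are immediate.

A block attacks nothing outside itself. Fix which arguments $V_i$ belong to a stable extension, and put $x_i=1$ iff $V_i$ does. In each block, the extension then contains exactly the true $x$-literals. There are two ways to complete it in that block.

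- It contains $B$, which attacks all the remaining arguments of the block.
- It does not contain $B$. Then it contains $B'$, exactly one literal of each $y$-variable, and no clause. Each clause must be attacked by a chosen literal.

So the block has exactly $1+|\{y:\varphi'(x_0,x,y)\}|$ completions. In $\mathcal G_{\rm st}$, no $V_i$ is accepted. Thus $x_0=0$, every $y$ satisfies $\varphi'$, and there are at least two stable extensions.

Suppose that $x$ is a solution. Put $x_0=1$ and $S=\{i:x_i=1\}$. Apply one of the following changes, with $i$ ranging over $S$: add one $Z$ attacking the $K_i$; remove the $K_i$; add the attacks $(U,K_i)$; or remove the attacks $(K_i,V_i)$. The part outside the blocks is acyclic, and its unique stable extension contains $V_i$ iff $i\in S$. Each block has one completion. So there is a unique stable extension, and it contains $U$.

Suppose that there is no solution, and consider a change of cost at most $L$. Say that a block is *touched* if one of its arguments is removed, or if an attack with an end in the block is added or individually removed. At most $2L$ blocks are touched. An untouched block still attacks nothing outside itself, and its only outside attackers are the remaining $V_i$. Count a removed $V_i$ as not accepted. Then this block has at least two completions, whatever is accepted elsewhere. So the number of stable extensions is not 1. □

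### Proofs Related to Section 4.2 (Under the Preferred Semantics)

**Proof of Proposition 7:** Apply Proposition 1 with $\nu=m+1$, identifying words with their codes. Since $L$ strings yield at most $L\Delta$ values, we have $M\le2L\Delta$. Let $W$ be the least power of two with $W\ge\max(M,64mL)$. Then $W\le m^{O(1)}L$, so $w\le m+O(\log m)$ and $w+1\le2m$.

Let $r=\lfloor W/M\rfloor$. Then $rM>W/2$. Also $r\le m^{O(1)}$, because $M\ge L/\nu^a$. Identify the positions with $0,\dots,W-1$, and put
$$\Gamma(p)=\{iM+E(p,j):0\le i<r,\ 1\le j\le\Delta\}.$$
Any $L$ distinct words cover at least $rM/2>W/4$ positions. □

**Proof of Proposition 8.1:** Among the cells of the run which hold a prefix of $x$, take one with the latest time. It exists, since a cell at time 0 holds $\lambda$. Its action is neither a pass nor a split, since a later cell would then hold a prefix of $x$. It is not a refutation, since $x$ is a solution. So it is a lookup, and its position is in $S_x$. □

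**Proof of Proposition 8.2:** We proceed in four steps.

*Step 1: good positions.* For positions $u,v$ and $0\le\ell\le w$, let
$$\pi_\ell(u,v)=v_1\cdots v_\ell\,u_{\ell+1}\cdots u_w .$$
These positions form a path $\pi(u,v)$ from $u$ to $v$, on which consecutive positions differ in at most one bit. For each $\ell$ and each position $z$,
$$|\{(u,v):\pi_\ell(u,v)=z\}|=W. \tag{1}$$
So $\pi(u,v)$ meets $F$ for at most $(w+1)LW$ pairs $(u,v)$. Call $u$ *good* if $\pi(u,v)$ meets $F$ for at most $W/4$ positions $v$, and *bad* otherwise. A good position is not in $F$. There are at most $4(w+1)L\le8mL$ bad positions.

*Step 2: a small tree of words.* We process a queue of words, which initially contains only $\lambda$. Each processed word $p$ receives a good position $\mathrm{pos}(p)$ which is not yet occupied.

- If $\Gamma(p)$ contains an unoccupied good position, $p$ receives such a position.
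- Otherwise, $p$ is declared *blocked* and receives any unoccupied good position. If $|p|<m$, then $p0$ and $p1$ join the queue.

As long as fewer than $L$ blocked words have been processed, at most $2L-1$ words have entered the queue. So the bad and the occupied positions number fewer than $8mL+2L\le W/4$. In particular, an unoccupied good position is available.

Suppose that an $L$-th word is declared blocked. At that moment, the sets $\Gamma(p)$ of all $L$ blocked words consist of bad or occupied positions. This contradicts Proposition 7. So the process ends with a tree of words, placed at distinct good positions.

*Step 3: routing the edges.* Let $q\ne\lambda$ be a word of the tree, with parent $p$. For at least $W/2$ positions $v$, both $\pi(\mathrm{pos}(p),v)$ and $\pi(\mathrm{pos}(q),v)$ avoid $F$. Choose such a $v$ uniformly at random, independently for each $q$. Following the first path and then the reverse of the second gives positions
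$$z_0(q)=\mathrm{pos}(p),\ z_1(q),\ \dots,\ z_{2w}(q)=\mathrm{pos}(q),$$
none of which is in $F$.

Fix $1\le\ell\le2w$ and a position $z$. If $\ell\le w$, put $u_q=\mathrm{pos}(p)$ and $\ell'=\ell$. Otherwise, put $u_q=\mathrm{pos}(q)$ and $\ell'=2w-\ell$. Then
$$\Pr[z_\ell(q)=z]\le\frac2W\,|\{v:\pi_{\ell'}(u_q,v)=z\}|.$$
Each position equals $u_q$ for at most two words $q$. By (1), these probabilities therefore sum to at most 4 over all $q$. The events are independent, so the probability that at least $2m$ of them occur is at most $4^{2m}/(2m)!$.

There are $2wW\le4m\,4^m$ pairs $(\ell,z)$, and $4m\,64^m/(2m)!<1$ for large $m$. So we can fix the choices in such a way that, for every $(\ell,z)$, fewer than $2m$ words $q$ satisfy $z_\ell(q)=z$.

*Step 4: the run.* Give $\lambda$ the cell $(0,\mathrm{pos}(\lambda),1)$. Give every other word $q$ of the tree, for each $1\le\ell\le2w$, a cell at time $2w(|q|-1)+\ell$ and position $z_\ell(q)$. The time determines $\ell$. So, by Step 3, the indices can be chosen to make all these cells distinct.

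Each cell given to a word $q$ holds $q$, and each of them except the last passes $q$ to the next. The last one is at position $\mathrm{pos}(q)$ and acts as follows.

- If $q$ is not blocked, it performs a lookup. This is allowed because $\mathrm{pos}(q)\in\Gamma(q)$.
- If $q$ is blocked and $|q|=m$, it performs a refutation. This is possible because $q$ is not a solution.
- If $q$ is blocked and $|q|<m$, it performs a split towards the first cells of $q0$ and $q1$, which are among its successors.

This is a run which avoids $F$. □

A set of atoms is called *closed* if it contains no two opposite literals and meets every set required by one of its members.

**Lemma 2** *The admissible sets of $\mathcal G_{\rm pr}$ are the closed sets, with or without $U$.*

**Proof of Lemma 2:** Defending $O_i$ takes the argument of the cycle which $O_i$ attacks. So no admissible set contains an $O_i$. Defending a guard against $O_1$ takes $O_3$, so no admissible set contains a guard.

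A set of atoms is conflict-free iff it contains no two opposite literals. A literal defends itself against its opposite. The other attackers of an atom are the guards $D_C$ of the sets $C$ it requires, and a set of atoms attacks $D_C$ iff it meets $C$. □

**Lemma 3**

1. *For each non-empty closed set $\mathcal E$, there is a run such that $\mathit{look}_\gamma\in\mathcal E$ for each of its lookup cells $\gamma$.*
2. *For each run, $\mathcal G_{\rm pr}$ has a dilemma consisting of atoms whose positions are positions of cells of the run.*

**Proof of Lemma 3:** The rules below are those of Definition 9.

1. Take the cells $\gamma$ with $A_\gamma\in\mathcal E$. By rule 4, one of them is at time 0. By rule 1, $\mathcal E$ gives exactly one value to each variable of such a cell, and these values satisfy $\psi_\gamma$. So they describe a state, which is a lookup iff $\mathit{look}_\gamma\in\mathcal E$. If this state asks $\delta$ to hold a word, then $\mathit{call}_{\gamma\delta}\in\mathcal E$. By rule 3, $A_\delta\in\mathcal E$ and $p^\delta=q^{\gamma\delta}$, so the request is met.

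2. For each cell $\gamma$ of the run, take $A_\gamma$ and the true literals of a model of $\psi_\gamma$ describing its state, with any value for the spare variable. Add $K_u$ for each position $u$ of a lookup. The resulting set is closed. Reversing one spare variable gives a second closed set. Both are admissible by Lemma 2, and their union contains two opposite literals. □

**Proof of Proposition 6:**

*Size.* There are $2m(2wm+1)W\le m^{O(1)}L$ cells. Each contributes $m^{O(1)}$ arguments and attacks through rules 1–3. Rule 4 contributes a single guard, with a number of attacks linear in the number of atoms. There are $W\ge L$ keys. All of this can be built in time polynomial in $m$ and $L$, and there is no self-attack.

*Initial extensions.* A single cell at time 0, with a position in $\Gamma(\lambda)$ and performing a lookup, is a run. By Lemma 3.2, $\mathcal G_{\rm pr}$ has at least two preferred extensions.

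*The case without a solution.* Consider a change of cost at most $L$, and let $F$ be the set of positions of the atoms it marks. Then $|F|\le L$. By Proposition 8.2 and Lemma 3.2, some dilemma consists of unmarked atoms. By Lemma 1, it is still a dilemma after the change, even if guards or arguments $O_i$ were modified. So at least two preferred extensions remain, and the change is neither decisive nor destructive.

*The case with a solution $x$.* The set $S_x$ is non-empty and has size $m^{O(1)}$. Consider the following five changes, with $u$ ranging over $S_x$:

- (a) add an unattacked $Z$ attacking the keys $K_u$;
- (b) remove the keys $K_u$;
- (c) add the attacks $(U,K_u)$;
- (d) remove the attacks $(K_u,D_{\{K_u\}})$;
- (e) add $Z$, attacked by $O_1$ and attacking $U$ and the keys $K_u$.

Each costs at most $|S_x|+2$. Let $\mathcal E$ be admissible after one of them. The cycle on the $O_i$ and the attacks between literals are unchanged, and no $O_i$ has a new attacker. Each guard is still attacked by $O_1$, has no new attacker, and keeps its attacks on the remaining atoms. As in Lemma 2, it follows that $\mathcal E$ contains no $O_i$ and no guard, and that its atoms form a closed set.

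Let $u\in S_x$. We claim that $\mathcal E$ does not attack $D_{\{K_u\}}$. Apart from $O_1$, the only original attacker of this guard is $K_u$. In (b) and (d), that attack has disappeared. In (a) and (c), $K_u$ has an unattacked attacker. In (e), defending $K_u$ against $Z$ would take $O_1$. This proves the claim.

Hence $\mathcal E$ contains no $\mathit{look}_\gamma$ with $\gamma$ at a position in $S_x$. If $\mathcal E$ contained an atom, Lemma 3.1 would give a run with no lookup in $S_x$, contradicting Proposition 8.1. So $\mathcal E\subseteq\{U,Z\}$.

The unique preferred extension is therefore $\{U,Z\}$ after (a), and $\{U\}$ after (b), (c) or (d). These four changes are decisive. After (e), defending $Z$ takes $O_3$ and defending $U$ takes $O_1$. So only the empty set is admissible, and (e) is destructive. A large enough constant $c$ gives all the stated bounds. □

### Proofs Related to Section 4.3 (Synthesis of the Results)

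We increase $c$, if necessary, so that the size and cost bounds of Proposition 6 also cover Proposition 5. Both frameworks then satisfy $L\le n\le m^cL$.

**Proof of Corollary 1:** Take $k=\lceil(c/\varepsilon)\log m\rceil$, which is at most $m$ for large $m$. Then $L$ is polynomial in $m$, so the constructions take polynomial time. We have $m^c\le L^\varepsilon\le n^\varepsilon$, and hence $L\ge n/m^c\ge n^{1-\varepsilon}$. Propositions 5 and 6 now give all the hardness claims.

For membership in $\Sigma_2^p$, Proposition 2 lets us assume $b<n$. Guess a change of cost at most $b$, together with a non-empty admissible set (resp. stable extension) of the resulting framework. The absence of a dilemma (resp. of another stable extension) is a coNP condition. □

**Proof of Corollary 2:** Suppose that an oracle algorithm has ratio $n/(\log n)^\beta$, with $\beta\ge2c$. Take $k=\lceil m^{2c/\beta}\rceil\le m$, and run the algorithm on the corresponding gap framework. We have $\log n\ge k$. If $\varphi$ has a solution, the returned change costs at most
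$$m^c\cdot\frac{m^cL}{k^\beta}\le L .$$
Otherwise, it costs more than $L$. So the existence of a solution is decided in time $2^{O(m^{2c/\beta})}$ with an NP oracle.

The problem given by (H) reduces to instances of size $m=N^{O(1)}$. For large enough $\beta$, it would be decided in time $2^{O(N^\eta)}$, a contradiction. □

## References

Baumann, R. (2012). What does it take to enforce an argument? Minimal change in abstract argumentation. In *Proc. of ECAI*, pp. 127–132.

Baumann, R., & Brewka, G. (2010). Expanding argumentation frameworks: Enforcing and monotonicity results. In *Proc. of COMMA*, pp. 75–86.

Baumann, R., & Ulbricht, M. (2019). If nothing is accepted – repairing argumentation frameworks. *Journal of Artificial Intelligence Research*, 66, 1099–1145.

Cayrol, C., Dupin de Saint-Cyr, F., & Lagasquie-Schiex, M.-C. (2010). Change in abstract argumentation frameworks: Adding an argument. *Journal of Artificial Intelligence Research*, 38, 49–84. arXiv:1401.3838.

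Dimopoulos, Y., & Torres, A. (1996). Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science*, 170, 209–244.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77, 321–357.

Dunne, P. E., Dvořák, W., Linsbichler, T., & Woltran, S. (2015). Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence*, 228, 153–178.

Dvořák, W. (2017). Technical note: On the complexity of the uniqueness problem in abstract argumentation. Technical report, DBAI, TU Wien.

Dwork, C., Peleg, D., Pippenger, N., & Upfal, E. (1988). Fault tolerance in networks of bounded degree. *SIAM Journal on Computing*, 17, 975–988.

Grüne, C., & Wulf, L. (2025). The complexity of blocking all solutions. arXiv:2502.05348.

Halldórsson, M. M. (2000). Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, 4(1), 1–16.

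Niskanen, A., Wallner, J. P., & Järvisalo, M. (2016). Optimal status enforcement in abstract argumentation. In *Proc. of IJCAI*, pp. 1216–1222.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1–22.

Ta-Shma, A., Umans, C., & Zuckerman, D. (2007). Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27, 213–240.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. of FOCS*, pp. 465–474.

Valiant, L. G. (1982). A scheme for fast parallel communication. *SIAM Journal on Computing*, 11, 350–361.

Wallner, J. P., Niskanen, A., & Järvisalo, M. (2017). Complexity results and algorithms for extension enforcement in abstract argumentation. *Journal of Artificial Intelligence Research*, 60, 1–40.
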